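\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{From Static to Dynamic Packet Scheduling\\ in Wireless Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kesselheim showed how to turn a static scheduling algorithm for a linear interference measure into a stable protocol for packets with fixed paths, given a global clock. Suppose that, in a network of size $m$, the algorithm serves $n$ requests of measure $I$ in $f(m)I+g(m,n)$ slots with probability at least $1-1/(2n^4)$, where $g$ is sublinear in $n$. Then every injection rate below $1/f(m)$ can be sustained, both for independent stochastic injection and against an oblivious window adversary.

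We give a short proof of this theorem, with the same throughput, frame length and latency guarantees. Failed packets are retried at a fixed spacing, most recent failure first. A single product estimate then gives a geometric tail for the delay of a packet, and the bounds on latency and queue length both follow by summing it. We also give a short proof of the accompanying reduction for static algorithms that do not scale linearly.
\end{abstract}

\section{Introduction}

Many scheduling algorithms for wireless networks are static: they receive a set of transmission requests and serve it as quickly as interference permits. A running network must instead cope with packets that keep arriving and travel several hops. A protocol for this task is \emph{stable} if the expected latency and the expected number of undelivered packets stay bounded.

The main result of Kesselheim~\cite{K} is that a static algorithm can be converted into a stable protocol without loss of throughput. The conversion sees interference only through a matrix, so it applies to SINR models, conflict graphs and the multiple-access channel alike. Time is cut into frames, and one run of the static algorithm per frame advances all packets by one hop. The rare packets that miss a hop are left to a slow clean-up procedure.

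The difficulty lies in analyzing the clean-up. The proof in~\cite{K} introduces a potential for the backlog, bounds the distribution of its jumps, and compares it with a Markov chain that has an invariant tail bound. For the latency, it then compares the network with a FIFO queue, controls the correlation between the backlog and the failure of a given packet, and solves a recursion over the hops. We show that none of these steps is needed.

\subsection{Our Contribution}

We keep the frames of~\cite{K} and change two local rules of the clean-up.
\begin{itemize}
\item \emph{A link prefers the packet that failed last.} A packet then never queues behind earlier failures, so we need to know nothing about the backlog it finds.
\item \emph{A failed packet is retried only in every $H$th frame}, where $H$ exceeds the time a packet can travel without failing. Nearby frames carry the same packets and are dependent, but frames $H$ apart have independent scheduled loads.
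\end{itemize}
The analysis consists of an exponential moment for one frame (Lemma~\ref{lem:frame}) and a product of such moments (Lemma~\ref{lem:tail}). It uses no external results and treats both injection models at once.

Under the assumptions of~\cite{K} on the static algorithm and the frame length $T$, we obtain stability at rate $(1-\eps)/f(m)$. For stochastic injection, a packet with $d$ hops has expected latency at most $2(d+1)T$ (Theorem~\ref{thm:stoch}). Against an oblivious adversary with window size $w$ and paths of at most $D$ hops, the bound is $O((DT+w)/\eps)$, compared with $O(DwT/\eps)$ in~\cite{K} (Theorem~\ref{thm:adv}). These are the guarantees of Theorems~3, 8 and~11 of~\cite{K}.

Sections~\ref{sec:model}, \ref{sec:stoch} and~\ref{sec:adv} contain the entire proof of these results. Section~\ref{sec:static} proves the bound of Theorem~1 of~\cite{K}, which prepares algorithms whose schedule length is not linear in $I$. It keeps the random splitting used there, but needs no correlation inequality. Section~\ref{sec:sinr} shows that algorithms of length $O(I\log n)$ can skip this preparation. Section~\ref{sec:original} is a supplement showing that our estimates also cover the unmodified protocol of~\cite{K}.

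\subsection{Related Work}

The model, the two-phase frames, their parameters and the selection of links with probability $1/m$ are taken from~\cite{K}. That construction builds on the transformations of Scheideler and V\"ocking~\cite{SV} for wired networks, which are also the source of the random initial delays used against an adversary. Broder, Frieze and Upfal~\cite{BFU} give another general reduction from dynamic to static routing.

\'Asgeirsson, Halld\'orsson and Mitra~\cite{AHM} prove stability in the SINR model by reducing to a single queue of batches. Their argument is short, but it concerns stochastic single-hop traffic, and its distributed version uses carrier sensing to detect the end of a batch. Cholvi et al.~\cite{CGJK} combine transmission schedules with queueing policies for adversarial traffic in multi-hop radio networks. Neither result implies the general transformation.

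Our tools are classical. Preferring recent failures is a variant of the shortest-in-system policy analyzed by Andrews et al.~\cite{AAFKLL}, which also serves as the fallback in~\cite{SV}. Exponential moment bounds for queues go back to Kingman~\cite{Ki}; see also Hajek~\cite{Ha}. Splitting a sequence with finite-range dependence into residue classes appears in Hoeffding~\cite{Ho}. Our passage from latency to queue length is the counting argument behind Little's law~\cite{Li}.

\section{The Network Model}
\label{sec:model}

We use the model of~\cite{K}. The network is a directed graph with link set $E$, and a link carries at most one packet per slot. Every packet comes with a path of between $1$ and $D$ hops. We put $m=\max\{|E|,D\}$, and $\log$ denotes the binary logarithm.

Interference is given by a matrix $W\in[0,1]^{E\times E}$ with unit diagonal. A \emph{request} asks for one transmission over one link. A set with $R(e)$ requests on each link $e$ has \emph{load} $(WR)(e)$ at $e$, and its \emph{measure} is the largest load. The measure is monotone and subadditive, and a single request has measure $1$. Since $R(e)\le(WR)(e)$, a set of measure $I$ has at most $mI$ requests.

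A static algorithm $\A(I,n)$ is given upper bounds $I$ on the measure and $n$ on the number of requests. Each run uses fresh random bits and is stopped at its time bound. Requests that were not served remain at their senders. No success guarantee is assumed for inputs that violate the bounds.

\subsection{Injection Models}

The network is initially empty. A path counts as one request for each of its hops.

In the \emph{stochastic model}, each of finitely many generators injects at most one packet per slot. The choices are independent across generators and slots, and each generator uses the same distribution in all slots. Let $F(e)$ be the expected number of hops over $e$ injected per slot. The injection rate is $\|WF\|_\infty$.

A \emph{$(w,\lambda)$-bounded adversary} may inject, in any $w$ consecutive slots, paths of total measure at most $\lambda w$. As in the analysis in~\cite{K}, the adversary is oblivious: its injection sequence does not depend on the random choices of the protocol.

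\subsection{An Exponential Moment}

Let $a>0$. For $x\in[0,1]$, convexity gives $(1+a)^x\le1+ax$. So if $X$ is a sum of independent random variables with values in $[0,1]$, then
\begin{equation}\label{eq:mgf}
\E\bigl[(1+a)^X\bigr]\le \e^{a\E[X]}.
\end{equation}

\section{Static Algorithms for Many Packets}
\label{sec:static}

This section makes the coefficient of $I$ in the schedule length independent of $n$. The later proofs do not depend on it.

\begin{theorem}\label{thm:static}
Let $m\ge2$ and $\chi=6(\ln m+9)$. Suppose that $\B(I,n)$ serves all requests in $h(n)I$ slots with probability at least $1-1/n$. Then for every constant $\phi\ge0$ there is an algorithm that, for $n\ge2$, serves at most $n$ requests of measure at most $I$ in
\[
2h(m\chi)\,I+O\bigl(h(n)\log n\log m\bigr)
\]
slots with probability at least $1-n^{-\phi}$.
\end{theorem}

\begin{proof}
We may assume $I\le n$. Put $I^*=100(\phi+2)\chi\log n$. In a \emph{pass} with parameter $x\ge I^*$, each remaining request joins one of $\psi=\lceil1.9x/\chi\rceil\le1.92x/\chi$ groups, independently and uniformly, and $\B(\chi,m\chi)$ is run on each group in turn. We make passes for $x=I,I/25,I/25^2,\dots$ as long as $x\ge I^*$. Then we run $\B(I^*,n)$ on the remaining requests $\lceil\phi\rceil+1$ times. The time bound holds because $1.92\cdot\frac{25}{24}=2$.

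Consider a pass that starts with measure at most $x$. Let $X_{e,j}$ be the load of group $j$ at $e$, let $I_j=\max_eX_{e,j}$, and let $\chi U_j$ be the measure of the requests that group $j$ leaves unserved. If $I_j\le\chi$, then $U_j\le1$, and $U_j=0$ except with probability $1/(m\chi)$. Otherwise $U_j\le I_j/\chi\le1+I_j-\chi$. Hence
\[
\E\Bigl[2^{\sum_jU_j}\Bigm|\text{groups}\Bigr]\le\prod_{j=1}^{\psi}\Bigl(1+\frac1{m\chi}+2^{1-\chi}\sum_e2^{X_{e,j}}\Bigr).
\]
Expand the product. A sum of $k$ variables $X_{e,j}$ with distinct indices $j$ has mean at most $k\chi/1.9$. It is a sum of independent $[0,1]$-variables, one per request, because each request joins only one group. Applying~\eqref{eq:mgf} to every term and collecting the terms again gives
\[
\E\Bigl[2^{\sum_jU_j}\Bigr]\le\Bigl(1+\frac1{m\chi}+2m\,2^{-\chi}\e^{\chi/1.9}\Bigr)^\psi\le\Bigl(1+\frac1{116}+2\e^{-9}\Bigr)^\psi\le2^{0.03x/\chi},
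\]
where we used $\ln2-1/1.9>1/6$. The measure after the pass is at most $\chi\sum_jU_j$. By Markov's inequality, it exceeds $x/25$ with probability at most $2^{-0.01x/\chi}\le n^{-\phi-2}$.

There are at most $n$ passes, so the final runs start with measure at most $I^*$ except with probability $n^{-\phi-1}$. In that case they all fail with probability at most $n^{-\phi-1}$.
\end{proof}

If $h(n)\log n=o(n)$, the choice $\phi=5$ gives an algorithm of the kind assumed next, with $f(m)=2h(m\chi)$.

\section{A Dynamic Protocol for Stochastic Injection}
\label{sec:stoch}

Suppose that $\A(I,n)$ serves all requests in $fI+g(m,n)$ slots with probability at least $1-1/(2n^4)$, where $f=f(m)\ge1$ and $g$ is sublinear in $n$. (The bound $f\ge1$ is automatic, since $n$ requests on one link need $n$ slots.) Let $\lambda=(1-\eps)/f$ with $0<\eps\le1/2$. As in~\cite{K}, the frame length $T$ is any integer with
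\begin{equation}\label{eq:T}
T\ge\frac{100f}{\eps^3}+\frac{48f\ln m}{\eps^2}
\qquad\text{and}\qquad
T\ge\frac{4f}{\eps^2}\,g\Bigl(m,\frac{mT}{f}\Bigr).
\end{equation}
All large $T$ qualify. From now on we fix
\[
K=T/f,\qquad n=mK,\qquad J=(1+\eps)\lambda T=(1-\eps^2)K .
\]
Then $K\ge800$. The first condition in~\eqref{eq:T} and the AM--GM inequality give
\[
\frac{\eps^2K}6-5\ln m\ \ge\ \frac{\eps^2K}{16}+\frac5\eps+\frac5\eps\ \ge\ 3.4K^{1/3}\ \ge\ \ln(3K^4),
\]
that is,
\begin{equation}\label{eq:K}
3m\,\e^{-\eps^2K/6}\le n^{-4}.
\end{equation}

\paragraph{The protocol.}
Let $\Delta\ge1$ be an integer and $H=\Delta+m$. For stochastic injection we take $\Delta=1$; larger values are needed only in Section~\ref{sec:adv}. Time is divided into frames $1,2,\dots$ of $T$ slots each. A packet injected in frame $s$ draws $\delta$ uniformly from $\{0,\dots,\Delta-1\}$, and its $j$th hop is \emph{due} in frame $s+\delta+j$. Frame $t$ has two phases.
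\begin{enumerate}
\item \emph{Main phase.} Run $\A(J,n)$ on the hops due in frame $t$, omitting packets that have failed before. A packet whose hop is not served \emph{fails} in frame $t$. Until it is delivered, it is then \emph{active} in the clean-up phases of frames $t,t+H,t+2H,\dots$
\item \emph{Clean-up phase.} Each link at which active packets wait selects, independently with probability $1/m$, the one among them that failed last. Ties are broken arbitrarily. Run $\A(1,n)$ on the next hops of the selected packets.
\end{enumerate}
Together the phases take at most $(1-\eps^2)T+f+2g(m,n)\le T$ slots, by~\eqref{eq:T}. Given a global clock and the parameters, all decisions outside $\A$ are local, and a sender needs to know only whether its own request was served. So the protocol is distributed, symmetric or acknowledgment-based whenever $\A$ is.

\begin{theorem}\label{thm:stoch}
Let $\A$, $\lambda$ and $T$ be as above, and let $\Delta=1$. Under stochastic injection of rate at most $\lambda$, every packet with $d$ hops has expected latency at most $2(d+1)T$. At all times, the expected number of undelivered packets is at most $2m(m+1)\lambda T$.
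\end{theorem}

We carry out the proof for general $\Delta$, using only the following properties of the injection.
\begin{itemize}
\item[(a)] The packets and their due frames arise from independent \emph{trials}. Each trial belongs to a fixed frame and creates at most one packet, which is injected in that frame.
\item[(b)] The hops due in any one frame have expected load at most $(1+\eps/12)\lambda T$ at every link.
\item[(c)] The expected number of packets injected in any one frame is at most some constant $b$.
\end{itemize}
In the stochastic model, a trial is the choice of one generator in one slot. The hops due in frame $t$ are the $j$th hops of the packets injected in frame $t-j$, for $1\le j\le D$. As all frames have the same injection distribution, at most $TF(e)$ of these hops use link $e$ in expectation. This gives~(b). Property~(c) holds with $b=m\lambda T$.

\subsection{Failures in One Frame}

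Let $Y_t$ be the number of packets that fail in frame $t$. Let $\F_t$ be the history up to the end of frame $t$, which is empty for $t\le0$. To study a given packet $p$, we condition throughout on the outcome of the trial that creates it. The first lemma holds with or without this conditioning.

\begin{lemma}\label{lem:frame}
For every frame $t$, we have $\E\bigl[2^{Y_t/n}\,\one_{Y_t>0}\bigm|\F_{t-H}\bigr]\le2n^{-4}$.
\end{lemma}

\begin{proof}
Let $I$ be the measure of all hops due in frame $t$, including those of failed packets. There are at most $mI$ such hops, so $Y_t/n\le I/K$.

If $I\le J$, the input of the main phase respects its bounds. Then $Y_t>0$ with probability at most $1/(2n^4)$, and $2^{Y_t/n}\le2$. This case contributes at most $n^{-4}$.

If $I>J$, then $2^{Y_t/n}\le2(1+\eps)^{I-J}$, because $J\le K$ and $2^{1/K}\le1+\eps$. The hops due in frame $t$ come from trials after frame $t-H$, which are independent of $\F_{t-H}$. Each trial supplies at most one of these hops, so it adds at most $1$ to any load. We apply~\eqref{eq:mgf} and~(b) to each link, allow a factor $1+\eps\le3/2$ for the trial of $p$, and sum over the links. This case thus contributes at most
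\[
3m\exp\Bigl(\bigl(\eps(1+\tfrac{\eps}{12})-(1+\eps)\ln(1+\eps)\bigr)\lambda T\Bigr)\le3m\,\e^{-\eps^2\lambda T/3}\le n^{-4}.
\]
Here we used $(1+\eps)\ln(1+\eps)\ge\eps+\eps^2/2-\eps^3/6\ge\eps+5\eps^2/12$, then $\lambda T\ge K/2$ and~\eqref{eq:K}.
\end{proof}

\subsection{Packet Latency and Queue Lengths}

Consider a link that holds an active packet at the start of a clean-up phase. With probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{\e m}$ it is the only link to select a packet, and $\A(1,n)$ then succeeds with probability at least $1/2$. So, whatever has happened before, the link moves a packet with probability at least $1/(6m)$.

Let $S$ be the indicator of any event of probability at least $1/(6m)$. Lemma~\ref{lem:frame} and the inequality $2^{-x}\le1-x/2$ on $[0,1]$ give
\begin{equation}\label{eq:ab}
\E\bigl[2^{Y_t/n}\bigm|\F_{t-H}\bigr]\le\alpha:=1+\frac2{n^4},
\qquad
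\E\bigl[2^{-S/(mn)}\bigr]\le\beta:=1-\frac1{12m^2n}.
\end{equation}
Since $n\ge6m$, we have $\beta\le1-3n^{-3}$ and so $\alpha\beta\le1-n^{-3}$.

\begin{lemma}\label{lem:tail}
Let $p$ have $d$ hops, and let $N$ be the number of clean-up phases in which it is active. For every integer $k\ge0$,
\[
\Pr[N>k]\le2d\,n^{-4}\,(1-n^{-3})^k .
\]
\end{lemma}

\begin{proof}
Fix one of the $d$ frames $t$ in which a hop of $p$ is due, and put $t_i=t+iH$. Let $S_i=0$ if $p$ is active in the clean-up phase of frame $t_i$ and its current link moves no packet in that phase. Let $S_i=1$ otherwise. Given everything before that phase, $S_i=1$ with probability at least $1/(6m)$.

Suppose that $p$ fails in frame $t$ and $N>k$. Then $p$ is active in frames $t_0,\dots,t_k$. A packet that its link moves in one of these clean-up phases is also active and failed no earlier than $p$. So it failed in one of the frames $t_0,\dots,t_k$. Since a packet has at most $m$ hops,
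\[
S_0+\dots+S_{k-1}\le m\,(Y_{t_0}+\dots+Y_{t_k}).
\]
The probability that $p$ fails in frame $t$ and $N>k$ is therefore at most
\[
\E\Bigl[\one_{Y_t>0}\,2^{Y_t/n}\prod_{i=0}^{k-1}2^{-S_i/(mn)}\,2^{Y_{t_{i+1}}/n}\Bigr].
\]
The factors are written in chronological order, and all those preceding $2^{Y_{t_{i+1}}/n}$ are determined by $\F_{t_i}$. Taking conditional expectations from right to left, we get the bound $2n^{-4}(\alpha\beta)^k$ from~\eqref{eq:ab} and Lemma~\ref{lem:frame}. Now sum over the $d$ choices of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
The packet $p$ is present during at most $\Delta+d+NH$ frames, counting the frame of its injection. Lemma~\ref{lem:tail} gives $\E[N]\le2d/n$, and $2dH/n\le\Delta+d$ because $d\le m\le n/2$. Hence
\begin{equation}\label{eq:lat}
\E[\text{latency of }p]\le2(\Delta+d)T .
\end{equation}
As $\Delta+d\le H$, a packet that is still present $j$ frames after its injection has $N\ge\lfloor j/H\rfloor$. We sum this over the trials of the current frame and all earlier frames. By~(c) and Lemma~\ref{lem:tail}, at any time
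\begin{equation}\label{eq:queue}
\E[\text{number of undelivered packets}]\le bH\Bigl(1+\sum_{k\ge0}2m\,n^{-4}(1-n^{-3})^k\Bigr)\le2bH .
\end{equation}
Setting $\Delta=1$ and $b=m\lambda T$ gives the theorem.
\end{proof}

\section{A Dynamic Protocol for Adversarial Injection}
\label{sec:adv}

Against an adversary, the initial delays supply the independent trials.

\begin{theorem}\label{thm:adv}
Let $\A$, $\lambda=(1-\eps)/f$ and $T$ be as in Section~\ref{sec:stoch}, and let $\Delta=\lceil12(D+w/T)/\eps\rceil$. Against an oblivious $(w,\lambda)$-bounded adversary, every packet has expected latency $O((DT+w)/\eps)$. At all times, the expected number of undelivered packets is at most $2m\lambda(T+w)(\Delta+m)$.
\end{theorem}

\begin{proof}
Property~(a) holds with one trial per packet, namely the choice of its delay. Any $L$ consecutive slots are covered by at most $L/w+1$ windows, so the paths injected in them have measure at most $\lambda(L+w)$. This gives~(c) with $b=m\lambda(T+w)$.

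Only packets from the preceding $\Delta+D$ frames can have a hop due in frame $t$, and each of their hops is due in that frame with probability at most $1/\Delta$. So the expected load at any link is at most
\begin{equation}\label{eq:adv}
\frac{\lambda\bigl((\Delta+D)T+w\bigr)}{\Delta}=\Bigl(1+\frac{D+w/T}{\Delta}\Bigr)\lambda T ,
\end{equation}
which gives~(b). The theorem now follows from~\eqref{eq:lat} and~\eqref{eq:queue}.
\end{proof}

\section{Application to SINR Algorithms}
\label{sec:sinr}

For monotone sublinear power assignments, for power control and for conflict graphs, the static algorithms used in~\cite{K} have length $O(I\log n)$. There they first pass through the static transformation, which leads to frames of length $O(\log^4m)$ for constant $\eps$. This step can be omitted, because the protocol calls $\A$ with just one value of $n$.

\begin{corollary}
Let $m\ge2$, and suppose that $\B(I,n)$ serves all requests in $cI\log n$ slots with probability at least $1-1/n$, for a constant $c>0$. Then there are stable protocols for a rate $\lambda=\Omega(1/\log m)$. A packet with $d$ hops has expected latency $O(d\log^2m)$ under stochastic injection, and $O(D\log^2m+w)$ against an oblivious $(w,\lambda)$-bounded adversary.
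\end{corollary}

\begin{proof}
Take $\eps=1/2$, $K=\lceil800+192\ln m\rceil$, $n=mK$, $f=\lceil c\log(2n^4)\rceil=O(\log m)$ and $T=fK$. For this $n$, the algorithm $\A(I,n)=\B(I,2n^4)$ has the guarantee required in Section~\ref{sec:stoch} with $g=0$, and~\eqref{eq:T} holds. The proofs of Theorems~\ref{thm:stoch} and~\ref{thm:adv} use no other value of $n$.
\end{proof}

\section{The Original Clean-Up Rule}
\label{sec:original}

In~\cite{K}, all failed packets are active in every frame, and a link prefers the packet that failed first. With this rule the backlog matters, and we use the potential and the FIFO comparison of~\cite{K}. The spacing by $H$ can then be done in the analysis.

\begin{theorem}
With the original clean-up rule, properties \textup{(a)--(c)} still imply~\eqref{eq:lat}, and the expected number of undelivered packets is at most $(b+n^2)H$ at all times.
\end{theorem}

\begin{proof}
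Lemma~\ref{lem:frame} and~\eqref{eq:ab} do not depend on the rule. Let $\Phi_t$ count the remaining hops of failed packets after frame $t$. Let $S_t=0$ if the clean-up phase of frame $t$ has an active packet but moves none, and $S_t=1$ otherwise. Writing $x^+=\max\{x,0\}$, we have $\Phi_t\le(\Phi_{t-1}+mY_t-S_t)^+$. Define
\[
Q_t=(Q_{t-H}+mY_t-S_t)^+,
\]
with $Q_t=\Phi_t=Y_t=0$ for $t\le0$. By induction, $\Phi_t\le Q_t+\dots+Q_{t-H+1}$. By~\eqref{eq:ab} and induction,
\[
\E\bigl[2^{Q_t/(mn)}\bigr]\le1+\alpha\beta\,\E\bigl[2^{Q_{t-H}/(mn)}\bigr]\le n^3 .
\]
Jensen's inequality and~\eqref{eq:K} give $\E[Q_t]\le3mn\log n\le n^2$, so $\E[\Phi_t]\le Hn^2$. A packet present in frame $t$ was either injected in the last $H$ frames or is counted by $\Phi_{t-1}$. This proves the bound on undelivered packets.

Suppose that $p$ fails in frame $t$. While packets that failed by frame $t$ remain, each frame moves one of them with probability at least $1/(6m)$. Given $\F_t$, the packet $p$ thus needs at most $6m\Phi_t$ further frames in expectation. We have $\Phi_t\le\Phi_{t-H}+m(Y_{t-H+1}+\dots+Y_t)$. Lemma~\ref{lem:frame} gives $\Pr[Y_t>0\mid\F_{t-H}]\le2n^{-4}$ and, since $y\le2^y$, also $\E[Y_u]\le2n^{-3}$ for all $u$. Therefore
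\[
\E[\Phi_t\one_{Y_t>0}]\le Hn^2\cdot2n^{-4}+mH\cdot2n^{-3}\le4H/n^2 .
\]
Summing over the $d$ frames in which $p$ can fail, the expected number of additional frames is at most $24mdH/n^2\le2dH/n\le\Delta+d$. This gives~\eqref{eq:lat}.
\end{proof}

This also covers the adversarial parameters of~\cite{K}, where $\Delta=\lceil2(D+w)/\eps\rceil$ and the protocol is set up for the rate $\lambda'=(1-\eps/2)/f$. Indeed, \eqref{eq:adv} is then at most $(1+\eps/2)\lambda T\le\lambda'T$, so (b) holds for $\lambda'$.

\section{Discussion and Open Problems}

The proof comes down to comparing two rates. Failures create $O(m/n^3)$ hops of work per frame in expectation, while the clean-up moves a packet at any link holding an active one with probability $\Omega(1/m)$. The two new rules allow this comparison to be made from the viewpoint of one packet, starting at the moment it fails.

Like the protocol of~\cite{K}, ours relies on a global clock and on knowing the network size, the injection rate and, against an adversary, the window size. We do not address the question raised there of which of these parameters can be dispensed with. We also leave open which latency bounds hold against an adversary that sees the random delays.

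\end{document}
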